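# Spurious bi-Lipschitz equilibria of three-dimensional Mooney–Rivlin bodies as feasible points in optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the weak equilibrium equation of a three-dimensional compressible Mooney–Rivlin body, with a logarithmic volumetric barrier, as an equality constraint. All deformations are bi-Lipschitz, so stresses are bounded and determinants stay away from zero. Limits of equilibria with uniform bounds satisfy the equation up to a positive semidefinite extra stress. We prove a converse. If the extra stress is uniformly positive definite, and if it and the deformation are smooth on an open set of full measure, then the deformation is a uniform limit of exact equilibria. These have the same boundary values and tractions, satisfy a common bound on the gradient and its inverse, and are not $C^1$. As an application we consider a model problem of implant design due to Lubkoll, Schiela and Weiser. For every sufficiently small smooth target displacement that vanishes on the clamped edge, its optimal value is zero and is attained with zero control.

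**AMS MSC 2020:** 49J20, 49J45, 74B20, 35D30

**Keywords:** optimization with PDEs, hyperelasticity, relaxation, convex integration

## 1 Introduction

This work concerns the feasible set of optimization problems that have the equations of finite elasticity as constraints. Algorithms for such problems are designed in function space and replace the minimization of elastic energy by the balance of forces. We ask which states this replacement admits.

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain whose boundary consists of a control part $\Gamma_c$, an observation part $\Gamma_o$ and a clamped part $\Gamma_d$. The main application of the composite step method of Lubkoll, Schiela and Weiser [12] is the implant design problem

$$\min\ \tfrac12\|y-y_{\rm ref}\|^2_{L^2(\Gamma_o)}+\tfrac\gamma2\|u\|^2_{L^2(\Gamma_c)}\quad\text{s.t.}\quad c(y,u)=0,\quad y=\mathrm{id}\text{ on }\Gamma_d. \tag{1}$$

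Here $y$ is the deformation and $u$ is a pressure. For test functions $\varphi$ that vanish on $\Gamma_d$,

$$c(y,u)\varphi=\int_\Omega W'(\nabla y):\nabla\varphi\,dx-\int_{\Gamma_c}u\operatorname{cof}(\nabla y)n\cdot\varphi\,ds .$$

Up to a constant factor, the stored energy is the compressible Mooney–Rivlin law

$$W(F)=V(F)-\beta\log\det F,\qquad V(F)=\tfrac12|F|^2+\tfrac\mu2|\operatorname{cof}F|^2+\tfrac\alpha2(\det F)^2. \tag{2}$$

We admit all $\mu,\alpha\ge0$ and $\beta>0$, which includes neo-Hookean materials.

It is pointed out in [12] that (1) lies outside the theory developed there, because states of infinite energy are dense in $W^{1,p}$. The natural remedy is to admit only states for which $\nabla y$ and $(\nabla y)^{-1}$ are bounded. These form an open subset of $W^{1,\infty}$ on which $c$ is smooth, and one may hope that uniform bounds of this kind make the feasible set compact.

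We show that this hope fails once the bounds are large enough. Up to a strictness and smoothness requirement, we determine the uniform limits of equilibria in this class (Theorem 2.3). For the model geometry and the material of [12] it follows that all small smooth targets are reached without any pressure (Theorem 7.1).

The proof uses convex integration. Its main difficulty is the lower bound on the determinant. Whenever a layer in equilibrium is split off from a state with extra stress, the remainder is compressed, so repeated lamination keeps lowering the determinant. We compensate for this with a three-dimensional effect: a twisted equilibrium can have a strict interior minimum of $\det\nabla y$. Small balls filled with such solutions, which we call *cores*, take up mass and let all the material around them expand. For a limiting material we then show that the loss caused by lamination can be made smaller than this gain.

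The bounds that we obtain are not explicit. We make no assertion about finite element solutions or about the stability of the constructed states.

Let us turn to related work. Existence of energy minimizers for (2) goes back to Ball [1], and open questions on weak equilibria are collected in [2]. Existence of optimal controls has been shown in [11, 16] for simplified problems whose state is an energy minimizer; see [10] for the status of the pressure model. Classical equilibria are unique for small strains [8], and for affine data on star-shaped domains [9]. Non-uniqueness of smooth equilibria on a ball is the subject of [19]. In the plane there are maximum principles and a priori estimates for smooth neo-Hookean equilibria [3], and compactness results for energies that depend only on the determinant [6].

Irregular Lipschitz critical points were constructed by Müller and Šverák [14] for quasiconvex integrands and by Székelyhidi [18] for polyconvex ones; see also [13]. In these works the integrand is built for the purpose. We know of no earlier construction of singular bi-Lipschitz equilibria for (2). We take the localized waves and the iteration from [14, 5]. The use of a positive defect, and the symmetric splitting in Section 4, follow the theory of the Euler equations [5, 4]. Filling a body with exactly solvable balls of all sizes is an idea of Hashin [7].

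## 2 Relaxed states

Inequalities between symmetric matrices are meant in the sense of quadratic forms. The Kirchhoff stress of (2) is the polynomial

$$\tau(F)=W'(F)F^T=FF^T+\mu\big(|\operatorname{cof}F|^2I-\operatorname{cof}F\operatorname{cof}F^T\big)+\big(\alpha(\det F)^2-\beta\big)I. \tag{3}$$

**Definition 2.1.** A *deformation* is a bi-Lipschitz map $y:\overline\Omega\to\mathbb R^3$ with $\det\nabla y>0$ a.e. It is an *equilibrium* if $\operatorname{div}W'(\nabla y)=0$ in distributions.

A *relaxed state* consists of a deformation $\bar y$ and a bounded symmetric field $\bar R\ge0$ such that

$$\bar P:=W'(\nabla\bar y)+\bar R\,\nabla\bar y^{-T}$$

is divergence free. It is *strict* if $\bar R$ is uniformly positive definite and $(\bar y,\bar R)$ is smooth on an open subset of $\Omega$ of full measure.

**Proposition 2.2.** *Let $y_k$ be equilibria with $\nabla y_k$ and $(\nabla y_k)^{-1}$ uniformly bounded. Assume that $y_k$ converges uniformly to a deformation $\bar y$ and that $W'(\nabla y_k)\overset*\rightharpoonup\bar P$. Then $\bar y$ and $\bar R:=\bar P\nabla\bar y^T-\tau(\nabla\bar y)$ form a relaxed state.*

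*Proof.* Since $W'(\nabla y_k)$ is divergence free, integration by parts gives $\tau(\nabla y_k)\overset*\rightharpoonup\bar P\nabla\bar y^T$. So $\bar R$ is symmetric. For a unit vector $e$,

$$e\cdot\tau(F)e=|F^Te|^2+\mu|(I-e\otimes e)\operatorname{cof}F|^2+\alpha(\det F)^2-\beta$$

is a convex function of the minors of $F$. Minors are weakly continuous, hence $e\cdot\bar Re\ge0$. □

Our main result is the following converse.

**Theorem 2.3.** *Let $\mathcal Z$ be a compact set of pairs $(F,R)$ with $\det F>0$ and $R>0$. There is a constant $L$, depending only on $\mathcal Z,\mu,\alpha,\beta$, with the following property. For every strict relaxed state with $(\nabla\bar y,\bar R)\in\mathcal Z$ a.e. there are equilibria $y_k$ that converge uniformly to $\bar y$ and satisfy:*

*i) $y_k=\bar y$ on $\partial\Omega$, and $|\nabla y_k|+|(\nabla y_k)^{-1}|\le L$ a.e.;*

*ii) $\int_\Omega W'(\nabla y_k):\nabla\varphi\,dx=\int_\Omega\bar P:\nabla\varphi\,dx$ for all $\varphi\in H^1(\Omega;\mathbb R^3)$;*

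*iii) $y_k\notin C^1(\Omega)$;*

*iv) $\limsup_k\|\nabla y_k-\nabla\bar y\|_{L^2}^2\le\int_\Omega\operatorname{tr}\bar R\,dx$.*

The test functions in ii) need not vanish on $\partial\Omega$, so boundary tractions are preserved. The proof occupies Sections 3–6.

## 3 Splitting of states

### 3.1 Eulerian variables and a family of materials

We work in the deformed configuration, with coordinate $\xi$. A *state* is a pair $z=(G,S)$ of $3\times3$ matrices with $\det G>0$ and $S$ symmetric. We put

$$F=G^{-1},\qquad J=\det F,\qquad R=JS-\tau(F),\qquad K=\{z:R=0\},$$

and call $R$ the *defect*. A state may also be specified by $(F,R)$, but sums and segments always refer to $(G,S)$.

A *field* is a pair $(\nabla x,S)$, where $x$ is Lipschitz and $S$ is bounded, symmetric and divergence free. A *test field* on a cube or ball is a field on $\mathbb R^3$ for which $x$ and $S$ vanish outside that set. Test fields have mean zero. A relaxed state defines a field $\bar z$ on $D=\bar y(\Omega)$ by

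$$\bar x=\bar y^{-1},\qquad\bar S=\big(\bar P\nabla\bar y^T/\det\nabla\bar y\big)\circ\bar x. \tag{4}$$

Its defect is $\bar R\circ\bar x$.

With $D_\varepsilon=\operatorname{diag}(\varepsilon,\varepsilon,1)$ we embed $W=W_1$ into the family

$$W_\varepsilon(F)=V(FD_\varepsilon)-\beta\log\det F .$$

Its Kirchhoff stress is $\tau_\varepsilon(F)=\tau(FD_\varepsilon)$. The defect and the set $K_\varepsilon$ for this material are defined with $\tau_\varepsilon$ in place of $\tau$. For $\varepsilon>0$ and $O\in SO(3)$, the linear map

$$(G,S)\mapsto(D_\varepsilon O^TG,\ \varepsilon^2S) \tag{5}$$

takes fields to fields and replaces $F$ by $FOD_\varepsilon^{-1}$. The defect of the image for $W_\varepsilon$ equals the original defect for $W$. So all materials with $\varepsilon>0$ are equivalent. The *limit material* $W_0$ has

$$\tau_0(F)=v\otimes v-\beta I,\qquad v:=Fe_3 .$$

### 3.2 Connections and moves

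Let $\nu$ be a unit vector. Two states are *$\nu$-connected* if $G'-G=b\otimes\nu$ for some $b$ and $(S'-S)\nu=0$. The first condition is equivalent to $F'=(I+a\otimes\nu)F$ with $1+a\cdot\nu>0$.

The minors of $F'$ are affine in $a$. Hence $a\mapsto V((I+a\otimes\nu)FD_\varepsilon)$ is quadratic, and we denote its Hessian by $A$. Likewise $s\mapsto\tau_\varepsilon((I+sa\otimes\nu)F)$ is quadratic, and we denote the coefficient of $s^2$ by $Q(a)$. For $\varepsilon=1$, with $N=((a\cdot\nu)I-\nu\otimes a)\operatorname{cof}F$,

$$\begin{aligned}a\cdot Aa&=|F^T\nu|^2|a|^2+\mu|N|^2+\alpha J^2(a\cdot\nu)^2,\\ Q(a)&=|F^T\nu|^2a\otimes a+\mu(|N|^2I-NN^T)+\alpha J^2(a\cdot\nu)^2I.\end{aligned} \tag{6}$$

For other $\varepsilon$ replace $F$ by $FD_\varepsilon$. We read off that $\nu$ is an eigenvector of $A$. For $\varepsilon=0$ we have $A=r^2I$ and $Q(a)=r^2a\otimes a$, where $r:=v\cdot\nu$.

**Lemma 3.1.** *The states $(F,R)$ and $((I+a\otimes\nu)F,R')$ are $\nu$-connected if and only if*

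$$R'\nu=(1+a\cdot\nu)(R\nu-Aa)-\beta(a\cdot\nu)\nu. \tag{7}$$

*If $A>0$, exactly one $X\in K_\varepsilon$ is $\nu$-connected with $z=(F,R)$. It corresponds to the unique solution of*

$$Aa+\beta\frac{a\cdot\nu}{1+a\cdot\nu}\,\nu=R\nu,\qquad1+a\cdot\nu>0, \tag{8}$$

*which depends smoothly on $A,R,\nu$. The states on the line through $z$ and $X$ are parametrized monotonically by*

$$F_s=(I+sa\otimes\nu)F,\qquad R_s=(1-s)\big(R+sQ(a)\big),\qquad1+s\,a\cdot\nu>0. \tag{9}$$

*Proof.* Put $T=\tau_\varepsilon+\beta I$. We have

$$(I+b\otimes\nu)(I+a\otimes\nu)=I+\big(a+(1+a\cdot\nu)b\big)\otimes\nu .$$

Differentiating $V$ with respect to $b$ at $b=0$ yields $T(F')\nu=(1+a\cdot\nu)(T(F)\nu+Aa)$. Since $J'=(1+a\cdot\nu)J$, the condition $S'\nu=S\nu$ becomes (7).

For $R'=0$ this is (8), which characterizes the minimizer of the strongly convex function

$$\tfrac12a\cdot Aa+\beta\big(a\cdot\nu-\log(1+a\cdot\nu)\big)-a\cdot R\nu .$$

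Finally, the state $z+\theta(X-z)$ with $\theta=s(1+a\cdot\nu)/(1+s\,a\cdot\nu)$ has gradient $F_s$, and its product $J_sS_s$ is affine in $s$. So $R_s$ is quadratic in $s$ with leading coefficient $-Q(a)$. Together with $R_0=R$ and $R_1=0$ this gives (9). □

For $A>0$, $t>0$ and $t\,a\cdot\nu<1$, the *move* with parameters $(\nu,t)$ takes $z$ to the state $z'$ given by

$$F'=(I-ta\otimes\nu)F,\qquad R'=(1+t)\big(R-tQ(a)\big), \tag{10}$$

where $a$ solves (8). Then $z$ lies on the segment $[X,z']$. If $R>0$, then (8) gives $a\cdot\nu>0$, so the move lowers $J$. This is the loss mentioned in the introduction.

**Definition 3.2.** Let $\mathcal T$ be an open set of states. The *$\varepsilon$-good* states form the smallest set that contains $\mathcal T$ and obeys two rules:

(G1) A segment between two connected good states consists of good states.

(G2) If a move for $W_\varepsilon$ takes $z$ to a good state, then $z$ is good.

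Thus a good state has a *certificate*. This is a finite tree of segments whose leaves lie in $\mathcal T$ or $K_\varepsilon$, with at least one leaf in $\mathcal T$.

**Lemma 3.3.** *The set of pairs $(z,\varepsilon)$ for which $z$ is $\varepsilon$-good is open. Locally, the certificate can be chosen to depend continuously on $(z,\varepsilon)$.*

*Proof.* We use induction over the certificate. In (G1), translate the segment together with $z$. In (G2), keep $(\nu,t)$ and use the smoothness of (10). □

### 3.3 Passage to the limit material

**Lemma 3.4.** *Let $(F,R)$ be a state for $W$ with $R>0$. There is $O\in SO(3)$ such that, for all small $\varepsilon>0$, two moves lead to a state whose image under (5) converges as $\varepsilon\to0$. The limit is a state for $W_0$ with $J=2$ and positive definite defect.*

*Proof.* The formulas (6), (8), (10) make sense and are smooth for singular $F$ too, as long as $F^T\nu\ne0$. We first use them with $t\,a\cdot\nu=1$.

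Suppose $R\nu=\lambda\nu$ with $\lambda>0$, and put $k=\nu\cdot A\nu$. Then $a=s\nu$ with $s>0$ and $sk<\lambda$. The choice $t=1/s$ gives

$$F'=(I-\nu\otimes\nu)F,\qquad R'=(1+t)\big(R-sQ(\nu)\big).$$

By (6), $Q(\nu)\le kI$, and $\nu$ is an eigenvector of $Q(\nu)$.

Let $\nu_1$ belong to the smallest eigenvalue of $R$. Then $R'>0$, and $\nu_1$ is an eigenvector of $R'$. Next let $\nu_2\perp\nu_1$ belong to the smallest eigenvalue of $R'$ on $\nu_1^\perp$. The range of $F'$ is $\nu_1^\perp$, so $F'^T\nu_2\neq0$. Moreover $\det F'=0$ and the range of $\operatorname{cof}F'$ is spanned by $\nu_1$, so (6) gives $Q(\nu_2)\nu_1=0$. The second step therefore again produces a positive definite defect. Its gradient has rank one, and we write it as $v\otimes n$ with $|n|=1$.

Now keep $\nu_1,\nu_2$ and choose $t\,a\cdot\nu=1-\varepsilon\sqrt{2/\det F}$ in both steps. For small $\varepsilon>0$ these are moves. The result $(F(\varepsilon),R(\varepsilon))$ is smooth up to $\varepsilon=0$, and $\det F(\varepsilon)=2\varepsilon^2$. If $Oe_3=n$, the first two columns of $F(0)O$ vanish. Hence $F(\varepsilon)OD_\varepsilon^{-1}$ converges, and its determinant is $2$. □

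## 4 Lamination with small loss of volume

In this section $\varepsilon=0$. Let $\Pi=\operatorname{diag}(1,1,0)$. For $0<\delta<1$ and $\kappa>2\delta$ let $z_*$ be the state with

$$F=I,\qquad R=\delta I+\kappa\Pi. \tag{11}$$

**Proposition 4.1.** *Let $\mathcal T$ be any open neighborhood of $z_*$. Then every state with $R>0$ and $J>1+\delta$ is $0$-good.*

It will be important that the threshold $1+\delta$ depends neither on $\kappa$ nor on $\mathcal T$.

With $r=v\cdot\nu\ne0$, equation (8) reads

$$a-(a\cdot\nu)\nu=\frac{R\nu-(\nu\cdot R\nu)\nu}{r^2},\qquad r^2a\cdot\nu+\beta\frac{a\cdot\nu}{1+a\cdot\nu}=\nu\cdot R\nu. \tag{12}$$

So moves act on the *reduced state* $(v,J,R)$, where $v\neq0$, by

$$(v,J,R)\mapsto\big(v-tra,\ J(1-t\,a\cdot\nu),\ (1+t)(R-tr^2a\otimes a)\big). \tag{13}$$

The *fiber* of $(v,J,R)$ consists of all $(F,R)$ with $Fe_3=v$ and $\det F=J$. Let $\mathcal G$ be the interior of the set of reduced states whose entire fiber is good. By continuity, a reduced state lies in $\mathcal G$ if a move takes it into $\mathcal G$.

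### 4.1 Restoring the first two columns

We call a reduced state *aligned* if $0<R<\beta I$, the eigenvalues of $R$ are simple, and $v$ is an eigenvector of $R$.

**Lemma 4.2.** *If one state in an aligned fiber is good, then all are.*

*Proof.* Let $f_1,f_2,f_3=v/|v|$ be orthonormal eigenvectors of $R$ with eigenvalues $\lambda_i$. The stabilizer of $v$ in $SL(3)$ acts transitively on the fiber. It is generated by the matrices $I-kf_i\otimes f_j$ with $j\in\{1,2\}$, $i\ne j$ and $k\neq0$. By Lemma 3.3 it suffices to find moves from $(F,R)$ that end arbitrarily close to $((I-kf_i\otimes f_j)F,R)$.

Let $\nu$ be the normalization of $f_j+\theta f_i+\theta^2f_3$ with $\theta\neq0$ small. Then $0\ne r=O(\theta)$. By (12), $a\cdot\nu$ stays bounded because $R<\beta I$, and

$$r^2a=\theta(\lambda_i-\lambda_j)f_i+O(\theta^2).$$

Take $t=kr^2/(\theta(\lambda_i-\lambda_j))$, with the sign of $\theta$ chosen so that $t>0$. As $\theta\to0$ we get $t\to0$, $ta\to kf_i$ and $tr^2a\otimes a\to0$. □

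**Lemma 4.3.** *Some $X\in K_0$ with $v\parallel e_3$ and $J<1+\delta$ is $e_3$-connected with a state whose reduced state lies in $\mathcal G$.*

*Proof.* Choose $(I,\operatorname{diag}(\kappa_1,\kappa_2,\delta))\in\mathcal T$ with distinct $\kappa_1,\kappa_2>2\delta$. For $\nu=e_3$, (12) gives $a=a_0e_3$ with $0<a_0<\delta$. So the connected state $X\in K_0$ has $J=1+a_0$. By (G2), the states $z_s$ with

$$F_s=\operatorname{diag}(1,1,1+sa_0),\qquad R_s=(1-s)\operatorname{diag}(\kappa_1,\kappa_2,\delta+sa_0^2),\qquad0\le s<1,$$

are good. Fix $s$ so close to $1$ that $z_s$ is aligned, and fix $\tilde s\in\,]s,1[$. A move $(e_3,t)$ takes $z_{\tilde s}$ to $z_s$. In this move $a=a_1e_3$ with $a_1>0$.

We keep $t$ and vary both $\nu$ and the initial reduced state. For the result $(v',J',R')$ consider

$$m_i=(R'v')_i-\frac{(R'v')_3}{v'_3}\,v'_i,\qquad i=1,2 .$$

Both numbers vanish exactly when $v'$ is an eigenvector of $R'$.

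We differentiate at $z_{\tilde s}$ and $\nu=e_3$ with respect to $\nu$ in the direction $e_i$. By (12), $a$ has the derivative $p_ie_i$, where $p_i=a_1+(R_{ii}-R_{33})/r^2>0$. By (13), $m_i$ has the derivative

$$-trp_i\big(R'_{ii}-R'_{33}+(1+t)ra_1v_3'\big)<0,$$

and the other component of $m$ has derivative zero.

By the implicit function theorem, every reduced state near that of $z_{\tilde s}$ can therefore be moved to an aligned one near that of $z_s$. The fiber of the latter contains a state close to $z_s$, which is good. By Lemma 4.2 the whole fiber is good. Hence the reduced state of $z_{\tilde s}$ lies in $\mathcal G$. □

### 4.2 Adjusting the defect and the third column

**Lemma 4.4.** *Let $v\ne0$ and $e\in\mathbb R^3$. If both $(v\pm e,J,R-e\otimes e)$ lie in $\mathcal G$, then so does $(v,J,R)$.*

*Proof.* The hypothesis is an open condition. So it suffices to show that the fiber is good, and we may assume that $e$ and $v$ are linearly independent. Then there are unit vectors $\nu\perp e$ with $r=v\cdot\nu\neq0$ arbitrarily small. For $(F,R)$ in the fiber put

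$$F_\pm=(I\pm r^{-1}e\otimes\nu)F,\qquad R_\pm=R-e\otimes e\mp r(e\otimes\nu+\nu\otimes e).$$

Then $v_\pm=v\pm e$ and $J_\pm=J$. With $\hat v=v-r\nu$ we compute

$$G_\pm=G\mp r^{-1}Ge\otimes\nu,\qquad JS_\pm=JS\pm(e\otimes\hat v+\hat v\otimes e).$$

So the two states are $\nu$-connected and have the given state as their midpoint. For small $r$ their reduced states lie in $\mathcal G$, and (G1) applies. □

We call $(v,J)$ *accessible* if there is $\eta>0$ such that $(\tilde v,\tilde J,R)\in\mathcal G$ whenever $|\tilde v-v|+|\tilde J-J|<\eta$ and $0<R<\eta I$.

**Lemma 4.5.** *Let $r=v\cdot\nu\ne0$ and $a\cdot\nu<1$. Assume that*

$$R'\nu=r^2(1-a\cdot\nu)a+\beta(a\cdot\nu)\nu,\qquad\big(v-ra,\ J(1-a\cdot\nu),\ R'\big)\in\mathcal G. \tag{14}$$

*Then $(v,J)$ is accessible.*

By (7), condition (14) says that a state of $K_0$ with data $(v,J)$ is $\nu$-connected with a state whose reduced state lies in $\mathcal G$.

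*Proof.* Put $\hat R=R'+r^2a\otimes a$, so that $\hat R\nu=(r^2I+\beta\nu\otimes\nu)a$. For small $\lambda>0$ apply the move $(\nu,1/\lambda-1)$ to $(\tilde v,\tilde J,\lambda\hat R)$. With $\tilde r=\tilde v\cdot\nu$, the solution of (12) is

$$\lambda(\tilde r^2I+\beta\nu\otimes\nu)^{-1}\hat R\nu+O(\lambda^2).$$

As $(\tilde v,\tilde J,\lambda)\to(v,J,0)$, the result (13) therefore tends to the reduced state in (14). Hence $(\tilde v,\tilde J,\lambda\hat R)\in\mathcal G$ for all $(\tilde v,\tilde J)$ near $(v,J)$ and all small $\lambda>0$.

Given a small $R>0$, choose such a $\lambda$ with $R-\lambda\hat R=\sum_{i=1}^3b_i\otimes b_i$ and $|b_i|^2\le2|R|$. Three applications of Lemma 4.4 give the claim. □

*Proof of Proposition 4.1.* By Lemmas 4.3 and 4.5 there is an accessible pair $(v_0,J_0)$ with $J_0<1+\delta$.

**All $(v,J_0)$ with $v\ne0$ are accessible.** Suppose first that $v$ and $v_0$ are linearly independent. Choose $\nu\perp v-v_0$ with $r=v\cdot\nu\neq0$ small, and put $a=(v-v_0)/r+|r|\nu$. The vector that (14) prescribes for $R'\nu$ is $O(r)$, and its $\nu$-component is at least $\beta|r|$.

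Complete it to a symmetric matrix $R'$ whose block on $\nu^\perp$ is $C|r|I$. For a large fixed $C$ we have $R'>0$ and $R'=O(r)$. Since $v-ra=v_0-r|r|\nu$ and $(v_0,J_0)$ is accessible, (14) holds for small $r$. A vector parallel to $v_0$ is reached in two such steps.

**If all $(v,J)$ with $v\ne0$ are accessible, then all $(v,J,R)$ with $R>0$ lie in $\mathcal G$.** Write $R=\sum_ib_i\otimes b_i$, where the vectors $R^{-1/2}b_i$ form an orthonormal basis. For a generic basis none of the vectors

$$v\pm b_1,\qquad v\pm b_1\pm b_2,\qquad v\pm b_1\pm b_2\pm b_3$$

vanishes. Apply Lemma 4.4 three times with the vectors $\theta b_i$, where $\theta<1$ is close to $1$. The remaining defect $(1-\theta^2)R$ is small and positive definite, so the eight final reduced states lie in $\mathcal G$.

**Larger determinants.** For $J>J_0$ and $v\ne0$ put $\nu=v/|v|$ and $a=(1-J_0/J)\nu$. By the two preceding steps, (14) holds with $R'$ a positive multiple of $I$. So $(v,J)$ is accessible, and the second step completes the proof. □

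## 5 Gaining volume by exact cores

Let $U=\,]0,1[^3$. The aim of this section is the following result.

**Proposition 5.1.** *There are $\delta\in\,]0,1[$, $\kappa>2\delta$, constants $f_0,\varepsilon_1>0$, an open neighborhood $\mathcal T$ of the state (11), and a compact set $\mathcal C$ of states with the following properties.*

*All states of $\mathcal C$ have $J>1+\delta$ and positive definite defect for $W_0$. For $z\in\mathcal T$ and $0\le\varepsilon\le\varepsilon_1$ there are a test field $w$ on $U$ and an infinite, locally finite family of disjoint closed balls in $U$, the cores, such that:*

*i) the cores have total volume at least $f_0$;*

*ii) on each core, $z+w$ is a rescaled copy of one smooth field, which depends only on $\varepsilon$, takes values in $K_\varepsilon$ and has non-constant $G$;*

*iii) on the rest of $U$, apart from a locally finite family of spheres, $z+w$ is smooth and takes values in $\mathcal C$.*

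We write $\xi'=(\xi_1,\xi_2,0)$, $\xi^\perp=(-\xi_2,\xi_1,0)$ and $\Delta'=\partial_1^2+\partial_2^2$. The ball of radius $r$ around $0$ is $B_r$.

### 5.1 Cutting off stresses

The following classical stress potentials produce symmetric divergence free fields $E$. We list the nonzero entries up to symmetry.

$$\begin{aligned}\mathcal D_i\phi\ (i=1,2):&\quad E_{ii}=\partial_3^2\phi,\quad E_{i3}=-\partial_i\partial_3\phi,\quad E_{33}=\partial_i^2\phi,\\ \mathcal D_3\phi:&\quad E_{11}=\partial_2^2\phi,\quad E_{12}=-\partial_1\partial_2\phi,\quad E_{22}=\partial_1^2\phi,\\ \mathcal D_4\phi:&\quad E_{11}=-2\partial_2\partial_3\phi,\quad E_{12}=\partial_1\partial_3\phi,\quad E_{13}=\partial_1\partial_2\phi,\quad E_{23}=-\partial_1^2\phi.\end{aligned}$$

**Lemma 5.2.** *Let $r'<r$, and let $E$ be smooth, symmetric and divergence free on $B_r$. Then there is a field $\tilde E$ of the same kind, compactly supported in $B_r$ and equal to $E$ on $B_{r'}$, with*

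$$\|\tilde E\|_\infty\le C\|E\|_{C^6},\qquad\|\tilde E_{33}\|_\infty\le C\|E_{33}\|_{C^6},\qquad C=C(r,r').$$

*Proof.* Solve $\partial_1^2\phi_1=E_{33}$ by integration from $\xi_1=0$. The third row of $E-\mathcal D_1\phi_1$ is horizontal and divergence free, hence of the form $(\partial_2\psi,-\partial_1\psi,0)$. Solve $\partial_1\phi_4=\psi$. Then $E-\mathcal D_1\phi_1-\mathcal D_4\phi_4$ has vanishing third row. On each horizontal disc it equals $\mathcal D_3\phi_3$ with an Airy function $\phi_3$. We normalize $\psi$ and $\phi_3$ on the vertical axis. For a cut-off function $\chi$, the field

$$\tilde E=\mathcal D_1(\chi\phi_1)+\mathcal D_4(\chi\phi_4)+\mathcal D_3(\chi\phi_3)$$

has the stated properties, since only $\phi_1$ contributes to $\tilde E_{33}$. □

### 5.2 The core

Put $c_\beta=1/(1+3\beta)$ and $p(\xi)=c_\beta(1-|\xi|^2)$.

**Lemma 5.3.** *For small $|h|$ and $|\varepsilon|$ there is a field $(\nabla x^{h,\varepsilon},S^{h,\varepsilon})$ on $B_3$ with values in $K_\varepsilon$, which is analytic in $(\xi,h,\varepsilon)$. For $\varepsilon=0$ it satisfies, in every $C^k$ norm,*

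$$x^{h,0}=\xi-h\xi_3\xi^\perp+O(h^2),\qquad\det\nabla x^{h,0}=1+h^2p(\xi)+O(h^3).$$

*Proof.* Consider $\operatorname{div}W_\varepsilon'(\nabla y)=0$ with the Cauchy data

$$y=x',\qquad\partial_3y=x^\perp+(1-\lambda+c_\beta|x'|^2)e_3\qquad\text{on }x_3=0.$$

At $F=I$ and $\varepsilon=0$ the coefficient of $\partial_3^2y$ is the invertible matrix $I+\beta e_3\otimes e_3$. The Cauchy–Kovalevskaya theorem gives a solution that is analytic in $(x,\lambda,\varepsilon)$ near $0$.

The rescaled solution $h^{-1}y(hx;c_\beta h^2,\varepsilon)$ is analytic up to $h=0$, where it is the identity. Let $x^{h,\varepsilon}$ be its inverse, and let $S^{h,\varepsilon}=\tau_\varepsilon(F)/J$ be its Cauchy stress.

Let $\varepsilon=0$ and $\rho=\det\nabla x^{h,0}$. Then $S=\rho\,v\otimes v-\beta\rho I$. The Piola identity and $\operatorname{div}S=0$ give

$$\operatorname{div}(\rho v)=0,\qquad(v\cdot\nabla)v=\beta\nabla\log\rho .$$

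On $\xi_3=0$ we have $v=h\xi^\perp+(1-h^2p)e_3$ and $1/\rho=1-h^2p$. Expand $v=e_3+hv^{(1)}+h^2v^{(2)}+\dots$ and $\rho=1+h\rho^{(1)}+h^2\rho^{(2)}+\dots$. Each order solves a linear non-characteristic Cauchy problem and is thus uniquely determined.

The first order is $v^{(1)}=\xi^\perp$ and $\rho^{(1)}=0$. Since $v=\partial_3y$, this gives the expansion of $x^{h,0}$. The second order equations are

$$\partial_3\rho^{(2)}+\operatorname{div}v^{(2)}=0,\qquad\partial_3v^{(2)}-\xi'=\beta\nabla\rho^{(2)}.$$

By the choice of $c_\beta$ they are solved, with the correct data, by

$$\rho^{(2)}=p,\qquad v^{(2)}=(1-2\beta c_\beta)\xi_3\xi'+c_\beta(|\xi'|^2-1-\beta\xi_3^2)e_3. \qquad\square$$

### 5.3 Distribution of the cores

We look for a perturbation of the density that equals $p$ on the cores and is negative elsewhere. The state $z_*$ has little tension in the direction $e_3$. For this reason the perturbation must be balanced within each horizontal plane, and the cores must accumulate at $\partial U$.

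**Lemma 5.4.** *There are $g>0$, radii $1<r_0<r_1<r_2<r_3<\sqrt2$, and an infinite, locally finite family of disjoint balls $\xi_n+s_nB_{10}\subset U$, with $s_n$ comparable to $\operatorname{dist}(\xi_n,\partial U)$. Further, there is $\Phi\in C^\infty(U)$ such that*

$$\Delta'\Phi=p\Big(\frac{\xi-\xi_n}{s_n}\Big)\ \text{ on }\xi_n+s_nB_{r_3},\qquad\Delta'\Phi\le-g\ \text{ on }U\setminus\bigcup_n(\xi_n+s_nB_{r_0}),$$

*and $|\nabla^k\Phi|\le C_k\operatorname{dist}(\cdot,\partial U)^{2-k}$ for all $k\geq0$.*

*Proof.* **The centers.** Take a Whitney decomposition [17] of $U$ into dyadic cubes $\mathcal Q$ of side $\ell_{\mathcal Q}$. We choose it so fine that the concentric cubes $9\mathcal Q$ lie in $U$, and that each of them meets a bounded number of the others, all of comparable size.

For a small $s>0$, subdivide the vertical range of $\mathcal Q$ by heights at distance $s\ell_{\mathcal Q}/4$. At each of these heights we choose one center $\xi_n\in\mathcal Q$ and put $s_n=s\ell_{\mathcal Q}$. The choices are made one after the other. The number of earlier balls that can meet $\xi_n+s_nB_{10}$ is bounded independently of $s$, and each excludes a horizontal area $O(s^2\ell_{\mathcal Q}^2)$. So the balls can be kept disjoint if $s$ is small. We fix such an $s$.

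**A background potential.** Let $\omega\geq0$ be a smooth radial function on $\mathbb R^2$ with integral $1$, supported in a disc. The equation $\Delta'N_\omega=\delta_0-\omega$, where $\delta_0$ is the Dirac measure, has a radial solution supported in the same disc. With $*$ denoting horizontal convolution,

$$\Delta'(N_\omega*f)=f-\omega*f .$$

Let $f_n\ge0$ be rescaled copies of a smooth bump function that is positive exactly on $\xi_n+s_nB_{1/2}$. Let $\omega_n$ be rescaled copies of a kernel that is positive exactly on the open disc of radius $3\ell_{\mathcal Q}$. Put

$$\Phi^0=\theta\sum_nN_{\omega_n}*f_n .$$

The terms are supported in the cubes $9\mathcal Q$ and have bounded overlap. So $\Phi^0$ satisfies the derivative bounds. Every point of $\mathcal Q$ differs in height by at most $s_n/4$ from one of the centers in $\mathcal Q$. Hence $\sum_n\omega_n*f_n$ has a positive lower bound on $U$.

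For small $\theta>0$ and some $g\in\,]0,c_\beta/4]$ we thus have $\Delta'\Phi^0\le c_\beta/2$ everywhere, and $\Delta'\Phi^0\le-4g$ outside the balls $\xi_n+s_nB_{1/2}$.

**Correction near the cores.** We use the coordinate $(\xi-\xi_n)/s_n$. Define $r_0<r_4\le\sqrt2$ by $p=-g$ on $\partial B_{r_0}$ and $p=-4g$ on $\partial B_{r_4}$. Choose $r_1<r_2<r_3$ between them. Let $0\leq\chi\leq1$ be a cut-off function supported in $B_{r_4}$ and equal to $1$ on $B_{r_3}$. Then

$$\tilde f_n:=\chi\,(p-\Delta'\Phi^0)\ge0 .$$

Let $\tilde\omega_n$ be rescaled copies of a kernel supported in the annulus with radii $3$ and $4$. Then $\tilde\omega_n*\tilde f_n$ is nonnegative and vanishes on $B_{r_4}$, and $N_{\tilde\omega_n}*\tilde f_n$ is supported in $B_{10}$. Put

$$\Phi=\Phi^0+\sum_nN_{\tilde\omega_n}*\tilde f_n .$$

On $B_{r_3}$ we have $\Delta'\Phi=p$. Outside $B_{r_0}$ we have $\Delta'\Phi\le\chi p+(1-\chi)\Delta'\Phi^0\le-g$. □

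### 5.4 Proof of Proposition 5.1

The cores are the closed balls $\xi_n+s_n\overline B_{r_0}$. Each Whitney cube contributes cores of volume comparable to its own, which gives i).

We first treat $z=z_*$ and $\varepsilon=0$. Constructions near a core are written in the rescaled coordinate, again called $\xi$, and displacements are rescaled accordingly. By Lemma 5.4 all estimates are uniform in $n$. The parameters $h,\vartheta,\kappa$ are chosen in this order.

**The twist.** Let $\chi_0$ be a radial cut-off function supported in $B_2$ and equal to $1$ on $B_{r_3}$. Let $\Theta^h$ rotate the point $\xi$ about the vertical axis by the angle $-h\chi_0(\xi)\xi_3$. We do this around each core and extend by the identity. The map $\Theta^h$ preserves volume and the third coordinate.

Put $S^0=e_3\otimes e_3-\beta I$. Suppose that $x=\Theta^h+h^2d+O(h^3)$ and $S_{33}=S^0_{33}+h^2\sigma_{33}+O(h^3)$. Then $F_{33}=1-h^2\partial_3d_3+O(h^3)$. Since $R_{33}=JS_{33}-F_{33}^2+\beta$, we obtain

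$$\det G=1+h^2\operatorname{div}d+O(h^3),\qquad R_{33}=h^2\mathcal L(d,\sigma)+O(h^3), \tag{15}$$

where

$$\mathcal L(d,\sigma)=\sigma_{33}-(1-\beta)\operatorname{div}d+2\partial_3d_3 .$$

By Lemma 5.3, $x^{h,0}=\Theta^h+h^2d^c+O(h^3)$ on $B_{r_3}$, with $\operatorname{div}d^c=p$.

**The second order terms.** On $U$ put

$$d^0=(\partial_1\Phi,\partial_2\Phi,0),\qquad\sigma^0=(1-\beta)(\mathcal D_1+\mathcal D_2)\Phi .$$

Then $\operatorname{div}d^0=\Delta'\Phi$ and $\mathcal L(d^0,\sigma^0)=0$. The extension of $\Phi$ by zero lies in $W^{2,\infty}(\mathbb R^3)$, so $(\nabla d^0,\sigma^0)$ is a test field.

On $B_{r_3}$ the difference $d^c-d^0$ is divergence free. Integrating its third component twice, and using a horizontal stream function for the rest, we write

$$d^c-d^0=(-\partial_1\partial_3\phi+\partial_2\psi,\ -\partial_1\psi,\ \partial_1^2\phi).$$

Let $\chi_1$ be supported in $B_{r_3}$ and equal to $1$ on $B_{r_2}$. Add to $d^0$ the same expression with $\chi_1\phi,\chi_1\psi$ in place of $\phi,\psi$. Add $-2\mathcal D_1(\partial_3(\chi_1\phi))$ to $\sigma^0$. Doing so at every core, we obtain $(d,\sigma)$ with

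$$\operatorname{div}d=\Delta'\Phi,\qquad\mathcal L(d,\sigma)=0,\qquad d=d^c\ \text{ on each }B_{r_2}.$$

**Making the cores exact.** Let $\chi_2$ be supported in $B_{r_2}$ and equal to $1$ on $B_{r_1}$. Put

$$x=\Theta^h+h^2d+\chi_2\,(x^{h,0}-\Theta^h-h^2d^c),$$

where the last term is added at each core.

On $B_{r_2}$ the divergence free field $E=S^{h,0}-S^0-h^2\sigma$ is $O(h)$ in $C^6$. The core has defect zero, while $(\nabla x^{h,0},S^0+h^2\sigma)$ has $R_{33}=O(h^3)$ by (15). So $E_{33}=O(h^3)$ in $C^6$. With $\tilde E$ from Lemma 5.2, for the radii $r_1<r_2$ and at each core, put $S=S^0+h^2\sigma+\tilde E$.

The field $(\nabla x,S)$ coincides with that of Lemma 5.3 on each $B_{r_1}$. On all of $U$ it satisfies

$$R=O(h),\qquad R_{33}=O(h^3),\qquad\det G=1+h^2\Delta'\Phi+O(h^3).$$

Put $\delta=gh^2/4$. We fix $h>0$ so small that $\delta<1$, that $G$ is close to $I$, and that

$$J\ge1+3\delta\ \text{ outside the cores},\qquad|R_{33}|\le\delta/2. \tag{16}$$

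**Adding tension.** Write $r=|\xi|$ and $n=\xi/r$. Let $q(r)$ be $0$ for $r\le r_0$, affine on $[r_0,r_1]$, and $1$ for $r\ge r_1$. The fields

$$T_1=qI+\tfrac12rq'(I-n\otimes n),\qquad T_2=q\Pi+\frac{q'}r\,\xi^\perp\otimes\xi^\perp$$

are positive semidefinite. They are divergence free away from the two spheres and have continuous tractions across them. They vanish on the core and equal $I$ and $\Pi$ outside $B_{r_1}$. We add $\delta T_1+\kappa T_2$ to $S$ on each $B_{r_1}$, and $\delta I+\kappa\Pi$ elsewhere. The field is now $z_*$ plus a test field.

The defect still degenerates at $r=r_0$. To repair this, we add $\vartheta(r-r_0)(r_1-r)n$ to $x$ on the shell $r_0<r<r_1$. Let $S_K(G)=(v\otimes v-\beta I)\det G$, so that $R/J=S-S_K(G)$. A direct computation gives

$$n\cdot S_K'(I)[n\otimes n]\,n=-\beta-n_3^2 .$$

The new term changes $R/J$ by a matrix of size $O(\vartheta)$. On a collar around the core that does not depend on $\vartheta$, the $nn$-entry of this matrix is at least a fixed positive multiple of $\vartheta$. On the whole shell, $\delta T_1$ dominates a fixed positive multiple of $I-n\otimes n$. Outside the collar it dominates a fixed positive multiple of $I$.

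Hence, for small $\vartheta>0$, the defect is uniformly positive definite on the shell, for all $\kappa\geq0$. Moreover $J\ge1+2\delta$ there.

Outside the balls $B_{r_1}$, the defect has been increased by $J(\delta I+\kappa\Pi)$. By (16) its $33$-entry is at least $\delta/2$. Its off-diagonal entries do not depend on $\kappa$. So it is uniformly positive definite once $\kappa>2\delta$ is large.

The values outside the cores thus lie in a compact subset of $\{R>0,\ J>1+\delta\}$. Let $\mathcal C$ be a compact neighborhood of this subset within the same open set.

**Perturbation.** For general $z$ and $\varepsilon$, add the constant $z-z_*$ to the field. Near each core add also a cut-off version of

$$(\nabla x^{h,\varepsilon},S^{h,\varepsilon})-(\nabla x^{h,0},S^{h,0})-(z-z_*),$$

which agrees with this expression on $B_{r_1}$ and is supported in $B_2$. For the first component we multiply the potential by a cut-off function, and for the second we use Lemma 5.2.

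The cores now carry the field of Lemma 5.3 for $W_\varepsilon$. All values change by $O(\varepsilon+|z-z_*|)$. This proves ii) and iii) for small $\varepsilon_1$ and $\mathcal T$. □

## 6 Construction of equilibria

From now on $\mathcal T$, $\mathcal C$ and $f_0$ are those of Proposition 5.1.

### 6.1 One step

**Lemma 6.1.** *Let $z$ lie on a segment between connected states $z_1,z_2$, and let the closed segment be contained in an open set $H$. For every $\eta>0$ there is a smooth test field $w$ on $U$ such that $z+w$ takes values in $H$, and equals $z_1$ or $z_2$ on an open set of measure at least $1-\eta$.*

*Proof.* Write $z=(1-\lambda)z_1+\lambda z_2$ and $z_2-z_1=(b\otimes\nu,E)$ with $E\nu=0$. Choose a smooth periodic function $f$ with $f''\in[-\lambda,1-\lambda]$, such that $f''$ equals one of the two extreme values on an open set of almost full measure. For a cut-off function $0\leq\chi\leq1$ put $\phi=k^{-2}\chi f(k\nu\cdot\xi)$ and

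$$w=\Big(\nabla(b\,\partial_\nu\phi),\ \ E\,\partial_\nu^2\phi-(E\nabla\partial_\nu\phi)\otimes\nu-\nu\otimes(E\nabla\partial_\nu\phi)+(E:\nabla^2\phi)\,\nu\otimes\nu\Big).$$

This is a test field, and $w=\chi f''(k\nu\cdot\xi)(z_2-z_1)+O(1/k)$. The error vanishes where $\chi\equiv1$. It remains to take $\chi=1$ on most of $U$ and $k$ large. □

Given an open set $H$ of states and a compact set $K'\subset K$, we call a field *admissible* if it is smooth with values in $H$ on an open set, its *free part*, and takes values in $K'$ a.e. elsewhere.

**Lemma 6.2.** *Let $\mathcal Z$ be as in Theorem 2.3. There are an open set $H\supset\mathcal Z$ and a compact set $K'\subset K$, both contained in a compact set of states, with the following property.*

*For all $z\in H$ and $\eta>0$ there is a test field $w$ on $U$ such that $z+w$ is admissible, and $\operatorname{dist}(z+w,K')<\eta$ on a set of measure at least $f_0/2$. Outside its free part there are arbitrarily small balls on which $G$ has one and the same positive oscillation.*

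*Proof.* The property is preserved under finite unions and under (5). So it suffices to treat a single state $z_0\in\mathcal Z$.

The limit state in Lemma 3.4 and all states of $\mathcal C$ are $0$-good by Proposition 4.1. By Lemma 3.3 and compactness we can fix $\varepsilon\in\,]0,\varepsilon_1]$ such that the image of $z_0$ under (5) and all states of $\mathcal C$ are $\varepsilon$-good. Their certificates can be taken inside one compact set of states.

We now work with $W_\varepsilon$. Let $\mathcal O$ be an open, relatively compact set of states that contains these certificates and the values of the core. Put $K'=K_\varepsilon\cap\overline{\mathcal O}$. Let $H$ be the set of $\varepsilon$-good states that have a certificate inside $\mathcal O$. Then $H$ is open and contains $\mathcal C$ and the image of $z_0$. It also contains every segment of a certificate inside $\mathcal O$, except for the endpoints in $K_\varepsilon$.

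Given $z\in H$, shorten the segments of its certificate slightly at the endpoints in $K_\varepsilon$. Apply Lemma 6.1 successively along the tree, each time on small cubes where the field is constant. The resulting field takes values in $H$. It is constant on each of finitely many disjoint cubes of total measure at least $1/2$, with a value that lies in $\mathcal T$ or is $\eta$-close to $K'$. Values in $\mathcal T$ do occur.

On the cubes with a value in $\mathcal T$ we apply Proposition 5.1. The cores fill at least the fraction $f_0$ of these cubes, and the other values lie in $\mathcal C\subset H$. The last assertion follows from Proposition 5.1 ii). □

### 6.2 Proof of Theorem 2.3

Take $H$ and $K'$ from Lemma 6.2. The field $z_0=\bar z$ from (4) is admissible on $D$.

**Improving an admissible field.** Let $z$ be admissible and let $\xi_0$ lie in its free part. On a ball $B$ of small radius $\varrho$ around $\xi_0$, the rescaled field $z-z(\xi_0)$ is $O(\varrho)$ in $C^6$. We cut it off as at the end of Section 5.4 and subtract it. The field then equals $z(\xi_0)$ on the concentric ball of radius $\varrho/2$, and it still takes values in $H$ on $B$.

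In a cube inscribed in the smaller ball we apply Lemma 6.2 with a small tolerance. The total change $w_B$ is a test field on $B$. Given $\eta>0$, it satisfies for all small $\varrho$

$$\int_B|w_B|^2\ge c_0\int_B\operatorname{dist}(z,K')^2-\eta|B|,$$

where $c_0>0$ depends only on $f_0$.

By Vitali's theorem, finitely many disjoint balls of this kind cover the free part up to a set of arbitrarily small measure. The sum of the $w_B$ is uniformly bounded and has mean zero on each ball. So it tends weakly to zero with the radii, and its displacement tends to zero uniformly.

**Iteration.** Let $\eta>0$. The preceding step yields admissible fields $z_{j+1}=z_j+w_j$ such that

$$\|w_j\|_{L^2}^2\ge c_0\int_D\operatorname{dist}(z_j,K')^2-2^{-j},\qquad|\langle w_j,z_i\rangle_{L^2}|\le2^{-j}\ \ (i\le j),\qquad\|x_{j+1}-x_j\|_\infty\le\eta2^{-j}.$$

For $m>i$ the second property gives

$$\Big|\,\|z_m-z_i\|_{L^2}^2-\|z_m\|_{L^2}^2+\|z_i\|_{L^2}^2\Big|\le2^{2-i}.$$

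The norms $\|z_m\|_{L^2}$ are bounded. By this inequality they converge, and so $z_j$ converges in $L^2$ to a field $z=(\nabla x,S)$. In particular $w_j\to0$, and the first property shows $z\in K'$ a.e.

Extended by zero, $x-\bar x$ is Lipschitz and $S-\bar S$ is divergence free on $\mathbb R^3$. Also $\|x-\bar x\|_\infty\le2\eta$. The cores of $z_1$ are never changed again and lie in a compact subset of $D$. By the last assertion of Lemma 6.2, $x\notin C^1(D)$.

**Invertibility.** Since $\nabla x$ lies in a compact subset of $\{\det>0\}$, the map $x$ is quasiregular. By Reshetnyak's theorem, a non-constant quasiregular map is open, discrete and sense-preserving [15, Ch. I]. Hence the number of preimages of a point outside $x(\partial D)$ is at most the degree of $x$ at this point.

Since $x=\bar x$ on $\partial D$, the degree is $1$ on $\Omega$ and $0$ outside $\overline\Omega$. It follows that $x(D)\subset\overline\Omega$, and by openness $x(D)\subset\Omega$. Every point of $\Omega$ has exactly one preimage. So $x$ is a homeomorphism from $\overline D$ to $\overline\Omega$, and it is quasiconformal in $D$.

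The inverse $y$ of a quasiconformal map is quasiconformal, with $\nabla y=(\nabla x)^{-1}\circ y$ a.e. This gradient is bounded and $\Omega$ is a Lipschitz domain. Thus $y$ is a deformation that satisfies i) and iii), with $L$ determined by $K'$. Furthermore

$$|y(x(\xi))-\bar y(x(\xi))|=|\bar y(\bar x(\xi))-\bar y(x(\xi))|\le2\eta\operatorname{Lip}(\bar y).$$

We define $y_k$ by taking $\eta=1/k$.

**The weak equation.** For $\varphi\in C^1(\mathbb R^3;\mathbb R^3)$, a change of variables gives

$$\int_\Omega W'(\nabla y):\nabla\varphi=\int_DS:\nabla(\varphi\circ x)=\int_D\bar S:\nabla(\varphi\circ x)=\int_D\bar S:\nabla(\varphi\circ\bar x)=\int_\Omega\bar P:\nabla\varphi .$$

The second equality holds because $S-\bar S$ is divergence free on $\mathbb R^3$. The third holds because $x=\bar x$ on $\partial D$. By density we obtain ii). In particular, $y$ is an equilibrium.

Finally we insert $\varphi=y_k$ into ii) and use $y_k=\bar y$ on $\partial\Omega$. This gives

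$$\int_\Omega\operatorname{tr}\tau(\nabla y_k)-\operatorname{tr}\tau(\nabla\bar y)\,dx=\int_\Omega\operatorname{tr}\bar R\,dx .$$

By (3), $\operatorname{tr}\tau(F)=|F|^2+2\mu|\operatorname{cof}F|^2+3\alpha(\det F)^2-3\beta$. The weak continuity of minors now yields iv). □

## 7 Examples

### 7.1 Prescribed boundary displacement

Let $\bar y$ be any deformation that is smooth up to the boundary. For a large constant $m$, the field

$$\bar R=m\det(\nabla\bar y)I-\tau(\nabla\bar y)$$

is uniformly positive definite, and $\bar P=m\operatorname{cof}\nabla\bar y$ is divergence free. By Theorem 2.3, $\bar y$ is a uniform limit of equilibria with its own boundary values and a common bound $L$. If $\bar y$ is not an equilibrium, the set of equilibria with these boundary values and this bound is therefore not weakly closed.

If $\bar y$ is an equilibrium, we may take $\bar R=\vartheta\det(\nabla\bar y)I$ with any $\vartheta>0$. By iii) and iv), $\bar y$ is not isolated in $H^1$ among the equilibria with its boundary values. Here $L$ may depend on $\vartheta$.

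### 7.2 Pressure-type control for implant design

We consider (1) for the geometry of the first elasticity example in [12, Sec. 8.2]. Thus $\Omega=\,]0,1[^2\times\,]0,0.2[$, the bottom face is $\Gamma_c$, the top face is $\Gamma_o$, and the lateral faces form $\Gamma_d$. After division by a common factor, and with the logarithmic term read as a barrier, the material constants used there are $\mu=1$, $\alpha=8$, $\beta=11$.

**Theorem 7.1.** *In this setting there are $s_0>0$ and $L$ with the following property. Let $\psi:[0,1]^2\to\mathbb R^3$ be smooth, vanish on the boundary of the square, and satisfy $|\nabla\psi|\le s_0$. Put $y_{\rm ref}=\mathrm{id}+\psi$ on $\Gamma_o$. Then there is a deformation $y$ with*

$$c(y,0)=0,\qquad y=\mathrm{id}\text{ on }\Gamma_d,\qquad y=y_{\rm ref}\text{ on }\Gamma_o,\qquad|\nabla y|+|(\nabla y)^{-1}|\le L .$$

*In particular, for every $\gamma>0$ the pair $(y,0)$ is a global minimizer of (1) with value zero. This remains true if the last inequality is imposed as a state constraint.*

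*Proof.* By (3),

$$\tau(I+E)=\ell(E)+O(|E|^2),\qquad\ell(E)=2(E+E^T)+18\operatorname{tr}(E)I .$$

Put $\zeta=x-(0.5,0.5,-0.3)$ and $m=\max_i|\zeta_i|$. Then $0.3\le m\le0.5$ on $\overline\Omega$, and $m=0.5$ on $\Gamma_d\cup\Gamma_o$. So the Lipschitz map $\phi=(m^{-4}-16)\zeta$ vanishes on $\Gamma_d\cup\Gamma_o$.

Away from finitely many planes, $\phi$ is smooth and

$$\nabla\phi=(m^{-4}-16)I-4m^{-5}\zeta\otimes\nabla m .$$

Here $|\nabla m|=1$, $\zeta\cdot\nabla m=m$ and $|\zeta|\le\sqrt3\,m$. Therefore $\ell(\zeta\otimes\nabla m)\ge(20-2\sqrt3)mI\ge16mI$. Since $\ell(I)=58I$, we get

$$\ell(\nabla\phi)\le\big(58(m^{-4}-16)-64m^{-4}\big)I\le-928\,I .$$

Let $\bar y=\mathrm{id}+s_0\phi+\psi(x_1,x_2)$. We have $\ell(\nabla\psi)\le58s_0I$. For small $s_0$, the map $\bar y$ is thus a deformation with $\tau(\nabla\bar y)\le-s_0I$.

Hence $\bar R=-\tau(\nabla\bar y)$ defines a strict relaxed state with $\bar P=0$. Its values lie in a compact set $\mathcal Z$ that does not depend on $\psi$. The claim follows from Theorem 2.3 i) and ii). □

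The theorem covers small multiples of the target displacement in [12]. We do not claim it for the amplitude used there.

These minimizers are spurious. Since $\beta=1+2\mu+\alpha$, the energy $W$ is a positive combination of terms $\frac12t^2-\log t$. Here $t$ runs through the singular values of $F$, their pairwise products, and $\det F$. So $W$ is minimal exactly on $SO(3)$, and for $u=0$ the only energy minimizer is $y=\mathrm{id}$. It does not meet the target unless $\psi=0$.

## 8 Conclusion

For three-dimensional Mooney–Rivlin bodies, limits of uniformly non-degenerate equilibria carry a positive semidefinite extra stress. Conversely, every strict relaxed state is such a limit. The construction combines laminates, whose loss of volume is small for strongly anisotropic strains, with twisted exact solutions that restore the volume. Consequently, injectivity and finite bounds on strain and compression do not by themselves make the equilibrium equation a valid substitute for energy minimization in optimal control.

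Several questions remain. We do not know the smallest bound $L$ at which spurious states appear, or whether they can be approximated by exact solutions of finite element equations. It is also open whether a stability condition on the state, added to the constraints of a composite step method, restores compactness.
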